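# ON LAGRANGIAN RELAXATION OF SYMMETRIC AND SKEW-SYMMETRIC ORTHOGONALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anstreicher and Wolkowicz proved that, for symmetric $A$ and $B$, the minimization of $\operatorname{tr} AXBX^T$ over orthogonal matrices has no duality gap if both $XX^T=I$ and $X^TX=I$ are relaxed. When $X$ must also be symmetric or skew-symmetric, these two constraints are identical. We ask what remains of the theorem.

For symmetric $X$ and commuting $A,B$ we show that the gap is still zero. The optimal value is given by a maximum weight matching in a general graph, and the original theorem is a bipartite case. If the trace of $X$ is also prescribed, a gap can appear, and the redundant constraint $(I-X)\otimes(I-X)\succeq0$ closes it. This yields a sharp Grüss inequality for subspaces and arbitrary commuting pairs.

For skew-symmetric $X$ of even order $n$ and commuting $A,B$, the optimal value is given by a perfect matching, and the gap is at most the product of the spreads of $A$ and $B$. For $n\ge6$, the smallest fixed quadratic matrix inequality in $X$ that closes this gap for all diagonal $A,B$ has order $2^{n-2}-n$.

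Without commutativity, the symmetric problem has zero gap for every $A$ if and only if $B$ has at most two distinct eigenvalues. With three it is strongly NP-hard.

**Key words.** Lagrangian relaxations, strong duality, involutions, Grassmannian, matchings, Grüss inequality, max-cut problem

**AMS subject classifications.** 90C20, 90C22, 90C27, 15A42

## 1. Introduction.

Few nonconvex quadratically constrained quadratic programs (QQPs) with many constraints are solved exactly by their Lagrangian duals. A well-known exception is the minimization of $\operatorname{tr}AXBX^T$ over orthogonal matrices. Anstreicher and Wolkowicz [3] showed that this problem has no duality gap, provided that the orthogonality condition is relaxed twice, once for the rows of $X$ and once for the columns.

In many models the matrix variable has a symmetry of its own. A subspace is represented by a projection $P$, or equivalently by the symmetric orthogonal matrix $I-2P$. The max-cut constraint $X^2=nX$ of [3, section 5] is of this type. A complex structure is a skew-symmetric orthogonal matrix. In these cases the row and column constraints are the same equations, so the device that closed the gap has nothing to add. The usual primal solution is also lost, since the matrix that aligns the eigenvectors of $A$ and $B$ is rarely symmetric.

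In this paper we ask: *does strong duality survive when the orthogonal matrix is required to be symmetric or skew-symmetric?*

Our main result is that it survives for symmetric $X$ whenever $A$ and $B$ commute. If $(a_i,b_i)$ are the eigenvalues on common eigenvectors, the primal and dual values both equal

$$\operatorname{tr}AB-\max_M\sum_{ij\in M}(a_i-a_j)(b_i-b_j),$$

where $M$ runs over the matchings of $\{1,\dots,n\}$. If $X$ must have exactly $k\le n/2$ negative eigenvalues, the same formula holds with $|M|\le k$, but the dual needs a new redundant constraint. The main tool is a reverse triangle inequality for the weights $(a_i-a_j)(b_i-b_j)$, which reduces this nonbipartite matching problem to a flow problem.

We also find the limits of the result. For skew-symmetric $X$ and commuting data the problem is still a matching problem, but parity creates a duality gap. For symmetric $X$ and noncommuting data the problem contains max-cut, and its dual contains the standard semidefinite programming (SDP) bound for max-cut.

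**1.1. Outline.** Section 2 reviews earlier work and states the results that we use. The two strong duality theorems are proved in section 3. In section 4 we apply them to the theorems of [2, 3], to inequalities of Grüss type, and to normal matrices. Section 5 treats skew-symmetric $X$, and section 6 treats noncommuting data. Section 7 lists some open questions.

**1.2. Notation.** Matrices are real except in sections 4.2 and 4.3. We write $\mathcal S_n$ for the symmetric matrices of order $n$, $\langle U,V\rangle=\operatorname{tr}U^TV$, and $\|\cdot\|$ for the Frobenius norm. A contraction is a matrix of spectral norm at most one. The symbols $\otimes$, $\circ$, and $\oplus$ denote the Kronecker product, Hadamard product, and direct sum, and $[U,V]=UV-VU$. The vector of ones is $e$. The spread $\operatorname{spr}A$ is the largest eigenvalue of $A$ minus the smallest.

A matching is a possibly empty set of disjoint pairs $ij$ from $\{1,\dots,n\}$. For a set $U$ of indices, $\delta(U)$ is the set of pairs with exactly one element in $U$. For a vector $p$ indexed by pairs, $p(\delta(U))=\sum_{ij\in\delta(U)}p_{ij}$.

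## 2. Some known results.

**2.1. Orthogonal matrices.** For $A,B\in\mathcal S_n$ let

$$\mathrm{QQP_O}\qquad \mu^O:=\min\ \operatorname{tr}AXBX^T\quad\text{s.t. } XX^T=I,\ X^TX=I.$$

By [3, Theorem 3.2] there are $S,T\in\mathcal S_n$ with $\operatorname{tr}S+\operatorname{tr}T=\mu^O$ and

$$\operatorname{tr}AXBX^T-\operatorname{tr}SXX^T-\operatorname{tr}TX^TX\ge0\quad\text{for all }X. \tag{2.1}$$

Anstreicher, Chen, Wolkowicz, and Yuan [2] proved the corresponding statement for the constraints $XX^T\preceq I$, $X^TX\preceq I$. Recent preprints show that $\mathrm{QQP_O}$ becomes NP-hard if a linear term is added [17] or if the data are nonsymmetric [18].

**2.2. Projections.** Quadratic optimization over projections of rank $k$ is NP-hard for every fixed $k$ [12]. For $k=1$ this already holds for objectives $\sum w_{ij}P_{ij}^2$, by the Motzkin–Straus theorem [13]. The problem is tractable when a linear term with a spectral gap dominates the quadratic term [16].

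Some exact values are classical. Consider

$$\operatorname{tr}\big(U^TABU-U^TAU\,U^TBU\big),\qquad U^TU=I_k. \tag{2.2}$$

For $k=1$ and diagonal $A,B$ this is a covariance, and Grüss's inequality [10] bounds it by $\frac14\operatorname{spr}A\operatorname{spr}B$. For $B=A$ and $k\le n/2$, Bloomfield and Watson [4] showed that the maximum is $\frac14\sum_{i\le k}(\lambda_i-\lambda_{n+1-i})^2$, where the $\lambda_i$ are the ordered eigenvalues. The case $A\succ0$, $B=-A^{-1}$ is a trace form of the Kantorovich inequality; see Khatri and Rao [11]. In the last two cases the eigenvalues of $A$ and $B$ are ordered alike, and the extreme eigenvalues are paired. We will allow any relative order.

**2.3. Involutions.** Ghoussoub and Moameni [8] developed a duality theory for optimal transport by measure preserving involutions of a domain. Solfanelli et al. [15] studied the energy extracted by measuring a stationary quantum state, and were led to involutive permutations. For measurements with two outcomes, their problem is the Hermitian version of our first primal problem. These works anticipate the appearance of involutive permutations below. To our knowledge, the exactness of the Lagrangian relaxation and the solution for prescribed trace are new.

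**2.4. Matchings.** We use two standard facts; see [14]. First, the linear program for bipartite matching with at most $k$ edges is a network flow problem, so it has an integral optimal solution.

Second, call $p\ge0$ a *fractional perfect matching* if $p(\delta(\{i\}))=1$ for every $i$. Edmonds [6] proved that such a $p$ is a convex combination of perfect matchings if and only if

$$p(\delta(U))\ge1\quad\text{for every set $U$ of odd size.} \tag{2.3}$$

He also showed that optimal matchings can be found in polynomial time.

**2.5. Max-cut problem.** For the adjacency matrix $W$ of a simple graph, put

$$\omega:=\min_{x\in\{\pm1\}^n}x^TWx,\qquad \omega^{SDP}:=\max\{e^Tz: W-\operatorname{Diag}(z)\succeq0\}.$$

The maximum cut has $(e^TWe-\omega)/4$ edges, so computing the even integer $\omega\le0$ is NP-hard [7]. Replacing $\omega$ by $\omega^{SDP}$ gives the bound analyzed by Goemans and Williamson [9]. Since $W$ has zero diagonal, $x^TWx$ is affine in each coordinate, and hence

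$$d^TWd\ge\omega\quad\text{for all } d\in[-1,1]^n. \tag{2.4}$$

## 3. Symmetric orthogonality constraints with zero duality gaps.

For $A,B\in\mathcal S_n$, consider

$$\mathrm{QQP_S}\qquad \mu^S:=\min\ \operatorname{tr}AXBX\quad\text{s.t. } X^2=I,\ X\in\mathcal S_n.$$

Relaxing $X^2=I$ with a multiplier $S\in\mathcal S_n$ gives the SDP

$$\mathrm{DQQP_S}\qquad \mu^{SD}:=\sup\ \operatorname{tr}S\quad\text{s.t. } \operatorname{tr}AXBX-\operatorname{tr}SX^2\ge0\ \text{ for all }X\in\mathcal S_n.$$

The sum of the two multipliers in (2.1) is feasible here. Together with weak duality, this gives

$$\mu^O\le\mu^{SD}\le\mu^S. \tag{3.1}$$

For the rest of this section, assume that $AB=BA$. All of our problems are invariant under a simultaneous orthogonal similarity of $A$, $B$, and $X$. We may therefore take $A=\operatorname{Diag}(a)$ and $B=\operatorname{Diag}(b)$. Define

$$w_{ij}:=(a_i-a_j)(b_i-b_j).$$

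If $X$ is symmetric or skew-symmetric, then $X_{ij}^2=X_{ji}^2$, and so

$$\operatorname{tr}AXBX^T=\sum_{i,j}a_ib_jX_{ij}^2=\operatorname{tr}ABXX^T-\sum_{i<j}w_{ij}X_{ij}^2. \tag{3.2}$$

Let $\nu$ be the largest weight $\sum_{ij\in M}w_{ij}$ of a matching $M$, and let $\nu_k$ be the largest weight of a matching with at most $k$ pairs.

The proof in [3] rests on the integrality of the assignment problem, which holds for arbitrary costs. There is no such general principle here. Suppose that $n=3$ and the $w_{ij}$ are all replaced by one. A symmetric orthogonal $X$ has odd trace, so

$$\sum_{i<j}X_{ij}^2=\tfrac12\Big(3-\sum_iX_{ii}^2\Big)\le\tfrac43,$$

with equality at $X=\frac23ee^T-I$. The best matching has weight $1$, and the Lagrangian bound is $\frac32$. We must therefore use the product form of the weights.

**LEMMA 3.1.** *For every integer $k\ge1$ there are $y\in\mathbb R^n_+$, $\theta\ge0$, and $t\in[0,\theta]^n$ such that*

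$$e^Ty+k\theta=\nu_k,\qquad w_{ij}\le y_i+y_j+|t_i-t_j|\quad(i\ne j). \tag{3.3}$$

*There is also $y\in\mathbb R^n_+$ such that*

$$e^Ty=\nu,\qquad w_{ij}\le y_i+y_j\quad(i\neq j). \tag{3.4}$$

*Proof.* Draw an arc $i\to j$ if $a_i<a_j$ and $b_i<b_j$. This digraph is acyclic and transitive, and its arcs are exactly the pairs of positive weight. Along a directed path $i_0\to\cdots\to i_m$, all increments of $a$ and $b$ are positive. Expanding the product of their sums gives the reverse triangle inequality

$$w_{i_0i_m}\ge w_{i_0i_1}+\cdots+w_{i_{m-1}i_m}. \tag{3.5}$$

Consider the following linear program, with one variable for each arc:

$$\mathrm{LP}\qquad\max\sum_{i\to j}w_{ij}x_{ij}\quad\text{s.t. }\sum_{j:\,i\to j}x_{ij}\le1,\quad\sum_{i:\,i\to j}x_{ij}\le1,\quad\sum_{i\to j}x_{ij}\le k,\quad x\ge0.$$

The positive pairs of any matching of size at most $k$ give a feasible point, so the value of LP is at least $\nu_k$. On the other hand, LP is a bipartite matching problem between tails and heads, so it has an integral optimal solution. The arcs of this solution form at most $k$ vertex-disjoint directed paths. Replacing each path by the pair of its endpoints produces a matching, and by (3.5) the weight does not decrease. Hence the value of LP is $\nu_k$.

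By linear programming duality there are $u,v\in\mathbb R^n_+$ and $\theta\ge0$ with

$$e^Tu+e^Tv+k\theta=\nu_k,\qquad w_{ij}\le u_i+v_j+\theta\quad(i\to j).$$

Put $y=u+v$, and give the arc $i\to j$ the length $w_{ij}-y_i-y_j$. By (3.5) and $y\ge0$, a nontrivial path from $i$ to $j$ has length at most $w_{ij}-y_i-y_j\le\theta$.

Let $t_j$ be the greatest length of a path ending at $j$, where the trivial path has length zero. Then $0\le t_j\le\theta$, and $t_j\ge t_i+w_{ij}-y_i-y_j$ for every arc $i\to j$. This proves the inequality in (3.3) for pairs of positive weight. For the other pairs it is immediate.

For (3.4), omit the cardinality constraint from LP. The value is then $\nu$, the variable $\theta$ is absent, and $y=u+v$ has the required properties. □

**THEOREM 3.2.** *If $AB=BA$, then*

$$\mu^S=\mu^{SD}=\operatorname{tr}AB-\nu,$$

*and both values are attained.*

*Proof.* Let $X$ be the permutation matrix that exchanges the two elements of each pair in a maximum weight matching. It is symmetric and orthogonal, and by (3.2) its objective value is $\operatorname{tr}AB-\nu$.

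Now take $y$ from (3.4) and put $S=AB-\operatorname{Diag}(y)$. For every $X\in\mathcal S_n$, (3.2) gives

$$\operatorname{tr}AXBX-\operatorname{tr}SX^2=\sum_iy_iX_{ii}^2+\sum_{i<j}(y_i+y_j-w_{ij})X_{ij}^2\ge0.$$

Thus $S$ is dual feasible, and $\operatorname{tr}S=\operatorname{tr}AB-\nu$. □

Unlike $\mu^O$, the value $\mu^S$ is not determined by the two spectra. For $a=(0,1,2)$ it equals $1$ when $b=(0,1,2)$ and $2$ when $b=(0,2,1)$, while $\mu^O=1$ in both cases.

We now prescribe the number of negative eigenvalues of $X$. Since $X$ and $-X$ have the same objective value, we take $1\le k\le n/2$ and consider

$$\mathrm{QQP}_k\qquad\mu^k:=\min\ \operatorname{tr}AXBX\quad\text{s.t. } X^2=I,\ \operatorname{tr}X=n-2k,\ X\in\mathcal S_n.$$

The Lagrangian dual of this problem can have a gap. Let $k=1$, $a=(0,1,2,3)$, and $b=(2,3,0,1)$. Then $\operatorname{tr}AB=6$, $w_{12}=w_{34}=1$, and the other weights are negative. Theorem 3.3 below gives $\mu^1=5$. Let $\Pi$ be the permutation matrix of $(12)(34)$, and put

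$$X_\pm=\tfrac12I\pm\tfrac{\sqrt3}2\,\Pi.$$

Both matrices have trace $2$, and the average of their squares is $I$. For any multipliers, the average of the Lagrangian at $X_+$ and $X_-$ is therefore $6-\frac32$. So the dual value is at most $\frac92$.

To close the gap, observe that every feasible $X$ satisfies $I-X\succeq0$, and hence also

$$(I-X)\otimes(I-X)\succeq0. \tag{3.6}$$

Kronecker products of semidefinite constraints were used by Anstreicher [1] to strengthen relaxations of the two trust region subproblem. With (3.6) added, the Lagrangian is

$$L=\operatorname{tr}AXBX+\operatorname{tr}S(I-X^2)+\tau(n-2k-\operatorname{tr}X)-\langle Z,(I-X)\otimes(I-X)\rangle,$$

and the dual is

$$\mathrm{DQQP}_k\qquad\mu^{kD}:=\sup_{S,\ \tau,\ Z\succeq0}\ \inf_{X\in\mathcal S_n}L.$$

**THEOREM 3.3.** *If $AB=BA$ and $1\le k\le n/2$, then*

$$\mu^k=\mu^{kD}=\operatorname{tr}AB-\nu_k,$$

*and both values are attained.*

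*Proof.* Let $M$ be a matching with $m\le k$ pairs. Its permutation matrix has $n-2m\ge k-m$ diagonal ones. Changing $k-m$ of them to $-1$ gives a feasible $X$ with objective value $\operatorname{tr}AB-\sum_{ij\in M}w_{ij}$. Hence $\mu^k\le\operatorname{tr}AB-\nu_k$.

Take $y,\theta,t$ from (3.3), and define $G\in\mathcal S_n$ by $G_{ij}=\theta-2|t_i-t_j|$. Let $s(\rho)$ be the vector with entry $1$ where $t_i>\rho$ and $-1$ elsewhere. Since $t\in[0,\theta]^n$,

$$G=\int_0^\theta s(\rho)s(\rho)^T\,d\rho\succeq0.$$

For $X\in\mathcal S_n$ and $Y=I-X$, we have

$$\langle G,Y\circ Y\rangle=\theta\,(n-2\operatorname{tr}X+\operatorname{tr}X^2)-4\sum_{i<j}|t_i-t_j|X_{ij}^2.$$

Put $S=AB-\operatorname{Diag}(y)-\frac\theta4I$. Combining the last equation with (3.2) yields

$$\operatorname{tr}AXBX=\operatorname{tr}SX^2+\tfrac\theta2\operatorname{tr}X-\tfrac{\theta n}4+\tfrac14\langle G,Y\circ Y\rangle+r(X), \tag{3.7}$$

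where

$$r(X)=\sum_iy_iX_{ii}^2+\sum_{i<j}\big(y_i+y_j+|t_i-t_j|-w_{ij}\big)X_{ij}^2\ge0.$$

The matrix $Y\circ Y$ is a principal submatrix of $Y\otimes Y$. Let $Z$ equal $G/4$ on this submatrix and zero elsewhere, and let $\tau=\theta/2$. Then $Z\succeq0$, and by (3.7),

$$L=\operatorname{tr}S+\tfrac\theta2(n-2k)-\tfrac{\theta n}4+r(X)=\operatorname{tr}AB-e^Ty-k\theta+r(X).$$

Thus $L\ge\operatorname{tr}AB-\nu_k$ for all $X\in\mathcal S_n$, and weak duality completes the proof. □

The proof shows that, in a common eigenbasis, (3.6) can be replaced by the constraint $(I-X)\circ(I-X)\succeq0$, which has order only $n$.

## 4. Applications.

**4.1. Orthogonal matrices and contractions.** Although Theorem 3.2 assumes commutativity, it contains the strong duality theorems of [2, 3], which do not.

Let $A\in\mathcal S_m$ and $B\in\mathcal S_n$ be arbitrary. The matrices $A'=A\oplus0$ and $B'=0\oplus B$ commute. If $Y$ is the upper right $m\times n$ block of $X\in\mathcal S_{m+n}$, then $\operatorname{tr}A'XB'X=\operatorname{tr}AYBY^T$. This block is a contraction when $X$ is orthogonal, and every contraction $Y$ arises from the symmetric orthogonal matrix

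$$X=\begin{pmatrix}(I-YY^T)^{1/2}&Y\\Y^T&-(I-Y^TY)^{1/2}\end{pmatrix}.$$

So $\mathrm{QQP_S}$ for $A',B'$ is the minimization of $\operatorname{tr}AYBY^T$ over contractions.

Choose an eigenbasis that respects the two blocks. Since $A'B'=0$, the multiplier in the proof of Theorem 3.2 has the form $S\oplus T$ with $S,T\preceq0$. Setting the diagonal blocks of $X$ to zero in the dual constraint gives (2.1). This is strong duality for $YY^T\preceq I$, $Y^TY\preceq I$, the result of [2].

For $\mathrm{QQP_O}$, adding multiples of $I$ to $A$ and $B$ changes the primal and dual values by the same constant, so we may assume $A\succ0\succ B$. All weights between the two blocks are then positive, and all weights within a block are zero. An optimal matching is therefore a perfect bipartite matching, and the corresponding $Y$ is orthogonal. This gives [3, Theorem 3.2].

**4.2. A Grüss inequality for subspaces.** Theorem 3.3 determines the maximum of (2.2) for every commuting pair.

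**COROLLARY 4.1.** *Let $A,B$ be commuting Hermitian matrices of order $n$, let $1\le k<n$, and put $\ell=\min\{k,n-k\}$. Then*

$$\max_{U^*U=I_k}\operatorname{tr}\big(U^*ABU-U^*AU\,U^*BU\big)=\tfrac14\,\nu_\ell.$$

*If $A$ and $B$ are real, the maximum is attained at a real $U$.*

*Proof.* Work in a common eigenbasis, and put $P=UU^*$ and $X=\pm(I-2P)$, with the sign chosen so that $\operatorname{tr}X=n-2\ell$. The quantity to be maximized is

$$\operatorname{tr}ABP-\operatorname{tr}APBP=\tfrac14(\operatorname{tr}AB-\operatorname{tr}AXBX).$$

Identity (3.7) holds for Hermitian $X$ if $X_{ij}^2$ is replaced by $|X_{ij}|^2$ and $Y\circ Y$ by $Y\circ\bar Y$. The latter is positive semidefinite because $Y\succeq0$. Hence $\operatorname{tr}AXBX\ge\operatorname{tr}AB-\nu_\ell$. The primal solution in Theorem 3.3 gives equality. □

Replacing $B$ by $-B$ gives the minimum. The case $B=A$ is the maximum found by Bloomfield and Watson.

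**4.3. Compressions of normal matrices.** The real and imaginary parts of a normal matrix commute, so the last result has a geometric form.

**COROLLARY 4.2.** *Let $N$ be normal with eigenvalues $z_1,\dots,z_n$, and let $k,\ell$ be as above. Then*

$$\operatorname{conv}\big\{\operatorname{tr}\big(U^*N^2U-(U^*NU)^2\big):U^*U=I_k\big\}=\operatorname{conv}\Big\{\tfrac14\sum_{ij\in M}(z_i-z_j)^2\Big\},$$

*where $M$ runs over the matchings with at most $\ell$ pairs.*

*Proof.* In an eigenbasis of $N$, and with $P=UU^*$, the trace on the left is $\sum_{i<j}(z_i-z_j)^2|P_{ij}|^2$. For $|\zeta|=1$, let $a_j$ and $b_j$ be the real and imaginary parts of $\zeta z_j$. Then $\operatorname{Im}\zeta^2(z_i-z_j)^2=2w_{ij}$. By Corollary 4.1, the linear function $z\mapsto\operatorname{Im}\zeta^2z$ has maximum $\nu_\ell/2$ on both sets. Since $\zeta$ is arbitrary, the two compact convex sets coincide. □

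## 5. Skew-symmetric orthogonality constraints.

Let $n$ be even, and consider

$$\mathrm{QQP_K}\qquad\mu^K:=\min\ \operatorname{tr}AXBX^T\quad\text{s.t. }XX^T=I,\ X^T=-X.$$

Its Lagrangian dual is

$$\mathrm{DQQP_K}\qquad\mu^{KD}:=\sup\ \operatorname{tr}S\quad\text{s.t. }\operatorname{tr}AXBX^T-\operatorname{tr}SXX^T\ge0\ \text{ for all }X=-X^T.$$

We again assume that $A$ and $B$ commute, and take them to be diagonal. Let $\pi$ be the largest weight of a perfect matching, and let $\pi^F$ be the largest weight $\sum_{i<j}w_{ij}p_{ij}$ of a fractional perfect matching.

Call a set $U$ *proper* if $|U|$ is odd and $3\le|U|\le n-3$. For such a set, let $p^U$ be the fractional perfect matching that is $1/(|U|-1)$ on pairs within $U$, $1/(n-|U|-1)$ on pairs within the complement, and zero on $\delta(U)$.

**THEOREM 5.1.** *If $n$ is even and $AB=BA$, then*

$$\mu^K=\operatorname{tr}AB-\pi,\qquad\mu^{KD}=\operatorname{tr}AB-\pi^F,\qquad\mu^K-\mu^{KD}\le\operatorname{spr}A\ \operatorname{spr}B.$$

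*For every even $n\ge6$ there are commuting $A,B$ for which the gap and both spreads equal one.*

*Proof.* If $X$ is feasible, then $p_{ij}=X_{ij}^2$ is a fractional perfect matching. Let $|U|$ be odd. The principal submatrix of $X$ indexed by $U$ is skew-symmetric of odd order, so it has a unit null vector $v$. Extend $v$ by zeros. Then $Xv$ is a unit vector supported outside $U$. The block of $X$ with columns in $U$ and rows outside $U$ therefore has norm at least one, which is (2.3).

By Edmonds's theorem and (3.2), $\mu^K\ge\operatorname{tr}AB-\pi$. Equality holds at $X=\sum_{ij\in M}(e_ie_j^T-e_je_i^T)$, where $M$ is an optimal perfect matching and the $e_i$ are the unit vectors.

If $S$ is dual feasible, put $y_i=a_ib_i-S_{ii}$. Substituting $X=e_ie_j^T-e_je_i^T$ in the dual constraint gives $y_i+y_j\ge w_{ij}$. Conversely, for any such $y\in\mathbb R^n$, the matrix $AB-\operatorname{Diag}(y)$ is dual feasible by (3.2). The least value of $e^Ty$ is $\pi^F$, by linear programming duality.

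By (3.4), $\pi^F\le\nu$. Take a matching of weight $\nu$, sort the unmatched indices by $a_i$, and pair them consecutively. The differences $|a_i-a_j|$ over the new pairs add up to at most $\operatorname{spr}A$. Hence $\pi\ge\nu-\operatorname{spr}A\operatorname{spr}B$, which bounds the gap.

Finally, let $U$ be proper, and let $A=-B$ be the coordinate projection onto $U$. The weights are $-1$ on $\delta(U)$ and zero elsewhere. Thus $\pi=-1$, while $p^U$ shows that $\pi^F=0$. □

In section 3 a single small matrix constraint closed the gap for all objectives. This cannot happen here. Let $Q(X)$ be a symmetric matrix of order $N$ whose entries are polynomials of degree at most two in $X$. Call $Q$ *valid* if $Q(X)\succeq0$ for every skew-symmetric orthogonal $X$. A list of scalar or matrix inequalities corresponds to a block diagonal $Q$.

**THEOREM 5.2.** *Let $n\ge6$ be even. The least order of a valid $Q$ such that $\mathrm{QQP_K}$ with the added constraint $Q(X)\succeq0$ has zero duality gap for all diagonal $A,B$ is $2^{n-2}-n$.*

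*Proof.* There are $2^{n-2}-n$ proper sets up to complementation. By the proof of Theorem 5.1, the inequalities $\sum_{ij\in\delta(U)}X_{ij}^2\ge1$ are valid. Edmonds's theorem and linear programming duality give $y\in\mathbb R^n$ and $z_U\ge0$ with

$$e^Ty-\sum_Uz_U=\pi,\qquad w_{ij}\le y_i+y_j-\sum_{U:\,ij\in\delta(U)}z_U.$$

With the multipliers $S=AB-\operatorname{Diag}(y)$ and $z_U$, the Lagrangian is $\operatorname{tr}AB-\pi$ plus a nonnegative combination of the $X_{ij}^2$. So this order suffices.

Conversely, suppose that a valid $Q$ of order $N$ closes the gap. For a fractional perfect matching $p$, let $X_p$ be the random skew-symmetric matrix whose entries above the diagonal are $\pm\sqrt{p_{ij}}$, with independent uniform signs. Then $\mathbb E\,X_pX_p^T=I$, and $\hat Q(p):=\mathbb E\,Q(X_p)$ is an affine function of $p$. If $p$ is a perfect matching, then $X_p$ is orthogonal. Therefore $\hat Q\succeq0$ on the perfect matching polytope.

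If $\hat Q(p)\succeq0$, averaging the Lagrangian over $X_p$ shows that the dual value is at most $\operatorname{tr}AB-\sum w_{ij}p_{ij}$. Applying this to the last example in the proof of Theorem 5.1, we obtain

$$\hat Q(p)\succeq0\quad\Longrightarrow\quad p(\delta(U))\ge1\ \text{ for every proper }U. \tag{5.1}$$

Let $H$ be the affine space defined by $p(\delta(\{i\}))=1$, $i=1,\dots,n$. The point $p^0$ with all entries $1/(n-1)$ satisfies (2.3) strictly for proper sets, so it is interior to the polytope relative to $H$. It follows that the null space of $\hat Q(p^0)$ is annihilated by $\hat Q(p)$ for all $p\in H$. After removing this null space, $\det\hat Q$ is a nonzero polynomial on $H$ of degree at most $N$.

Fix a proper $U$. Every proper set other than $U$ and its complement splits one of these two sets, so $p^U$ satisfies (2.3) for it. Let $\bar p$ be the point of the segment from $p^0$ to $p^U$ at which $\bar p(\delta(U))=1$. Then $\bar p>0$, and the inequalities for all other proper sets are strict at $\bar p$. The points of the hyperplane

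$$H_U=\{p\in H:p(\delta(U))=1\}$$

near $\bar p$ thus belong to the polytope. At these points $\hat Q$ is positive semidefinite, and by (5.1) it is not positive definite. So $\det\hat Q$ vanishes on an open subset of $H_U$, and hence on $H_U$.

The hyperplanes $H_U$ are distinct, since each $\bar p$ lies on only one of them. Therefore $N\ge2^{n-2}-n$. □

It was conjectured in [3] that the strongest tractable relaxation of a QQP is the Lagrangian relaxation of a suitable formulation. For diagonal data, $\mathrm{QQP_K}$ is solvable in polynomial time by Theorem 5.1. Theorem 5.2 shows that an exact Lagrangian formulation of polynomial size would need additional variables, or constraints that depend on the objective.

## 6. Noncommuting data and max-cut.

We return to $\mathrm{QQP_S}$ and drop commutativity. Any pair can be written as $A=E-\Lambda$, $B=E+\Lambda$ with $E,\Lambda\in\mathcal S_n$. For symmetric $X$ the mixed terms in the objective cancel, and

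$$\operatorname{tr}AXBX+\operatorname{tr}\Lambda^2X^2=\tfrac12\|[\Lambda,X]\|^2+\operatorname{tr}EXEX. \tag{6.1}$$

A large $\Lambda$ thus forces $X$ nearly to commute with it.

**THEOREM 6.1.** *Let $W$ be the adjacency matrix of a graph on $n\ge2$ nodes, let $\Lambda=2n^3\operatorname{Diag}(1,\dots,n)$, and put $A=W-\Lambda$, $B=W+\Lambda$. Then*

$$\omega-\tfrac1n\le\mu^S+\operatorname{tr}\Lambda^2\le\omega,\qquad\omega^{SDP}-\tfrac1n\le\mu^{SD}+\operatorname{tr}\Lambda^2\le\omega^{SDP}.$$

*Proof.* For $X=\operatorname{Diag}(d)$ the right side of (6.1) is $d^TWd$. Taking $d\in\{\pm1\}^n$ gives the first upper bound. If $S$ is dual feasible, the same substitution shows that $W-\operatorname{Diag}(z)\succeq0$, where $z$ is the diagonal of $S+\Lambda^2$. This gives the second upper bound.

Write a general $X\in\mathcal S_n$ as $D+F$, where $D=\operatorname{Diag}(d)$ is its diagonal part. We have $\frac12\|[\Lambda,X]\|^2\ge2n^6\|F\|^2$, and the spectral norm of $W$ is at most $n$. So the right side of (6.1) is at least

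$$d^TWd+(2n^6-n^2)\|F\|^2-2n^2\|D\|\|F\|\ \ge\ d^TWd-n^{-2}\operatorname{tr}X^2. \tag{6.2}$$

If $X^2=I$, then (2.4) gives the first lower bound.

Let $z$ attain $\omega^{SDP}$. Then $z\le0$, since $W$ has zero diagonal. As $d_i^2\le(X^2)_{ii}$, we get

$$d^TWd\ge\sum_iz_id_i^2\ge\operatorname{tr}\operatorname{Diag}(z)X^2.$$

By (6.2), $S=\operatorname{Diag}(z)-\Lambda^2-n^{-2}I$ is dual feasible, which gives the second lower bound. □

Up to an error of $1/n$, the duality gap of these instances is the gap of the max-cut SDP. The gap for a triangle is enough to decide which matrices $B$ give strong duality for all $A$.

**THEOREM 6.2.** *Let $B\in\mathcal S_n$. Then $\mu^S=\mu^{SD}$ for every $A\in\mathcal S_n$ if and only if $B$ has at most two distinct eigenvalues. In that case both values equal $\mu^O$.*

*Proof.* Suppose that $B=\alpha I+\beta P$ for a projection $P$, and let $V$ solve $\mathrm{QQP_O}$. It is classical that two subspaces of equal dimension are exchanged by a symmetric orthogonal matrix; see [5]. Indeed, the singular value decomposition gives orthonormal bases $u_i$ and $v_i$ of the subspaces with $u_i^Tv_j=0$ for $i\neq j$, and one reflects along the mutually orthogonal nonzero vectors $u_i-v_i$.

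Applying this to the ranges of $P$ and $VPV^T$, we obtain a feasible $X$ with $XBX=VBV^T$. So $\mu^S\le\mu^O$, and equality holds throughout (3.1).

Now suppose that $B$ is diagonal and that $b_1,b_2,b_3$ are distinct. Let $W\in\mathcal S_n$ be the adjacency matrix of the triangle on $\{1,2,3\}$. Put

$$E=\varepsilon W,\qquad\Lambda=B-E,\qquad A=E-\Lambda,$$

and let $\varepsilon\to0$.

Let $X_\varepsilon$ be primal optimal. Comparing with $X=I$ in (6.1) shows that $[\Lambda,X_\varepsilon]\to0$. Every limit point $X$ therefore commutes with $B$, and so has a diagonal leading $3\times3$ block. By (2.4), $\operatorname{tr}WXWX\ge-2$. Hence

$$\liminf\ \varepsilon^{-2}(\mu^S+\operatorname{tr}\Lambda^2)\ge-2.$$

Only the leading $3\times3$ block of $B$ is perturbed, and it has simple eigenvalues. So $\Lambda$ is diagonalized by orthogonal matrices $V_\varepsilon\to I$. Put

$$W_\varepsilon=(V_\varepsilon^TWV_\varepsilon)\circ(V_\varepsilon^TWV_\varepsilon),$$

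which tends to $W$. If $S$ is dual feasible, substituting $X=V_\varepsilon\operatorname{Diag}(d)V_\varepsilon^T$ gives $\varepsilon^2W_\varepsilon-\operatorname{Diag}(z)\succeq0$, where $z$ is the diagonal of $V_\varepsilon^T(S+\Lambda^2)V_\varepsilon$. Taking the inner product with $I-\frac12W\succeq0$ gives $\operatorname{tr}(S+\Lambda^2)\le\varepsilon^2\langle W_\varepsilon,I-\frac12W\rangle$. Hence

$$\limsup\ \varepsilon^{-2}(\mu^{SD}+\operatorname{tr}\Lambda^2)\le-3,$$

and the gap is positive for small $\varepsilon\neq0$. □

The complexity of the problem changes at the same point.

**THEOREM 6.3.** *$\mathrm{QQP_S}$ is strongly NP-hard even when $B$ is diagonal with three distinct eigenvalues.*

*Proof.* Let $W$ be the adjacency matrix of a graph on $m$ nodes. Put $\Gamma=\operatorname{Diag}(1,\dots,m)$, $s=40m^3$, and

$$E=\begin{pmatrix}0&s\Gamma&W\\s\Gamma&0&sI\\W&sI&0\end{pmatrix},\qquad\eta=\|E\|,\qquad t=72\eta^4,\qquad B=t\,(-I\oplus0\oplus I).$$

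Let $\Lambda=B-E$ and $A=E-\Lambda$. All entries are integers bounded by a polynomial in $m$. Let $h$ be the minimum of $\operatorname{tr}EDED$ over symmetric orthogonal matrices $D=D_1\oplus D_2\oplus D_3$. We first show that

$$|\mu^S+\operatorname{tr}\Lambda^2-h|\le36\eta^3/t\le\tfrac12. \tag{6.3}$$

Since $E$ has zero diagonal blocks, there is a skew-symmetric $\Omega$ with $[B,\Omega]=E$ and $\|\Omega\|\le\eta/t$. Put $E_\rho=\exp(-\rho\Omega)E\exp(\rho\Omega)$. Then $\|E_\rho-E\|\le2\eta^2/t$ for $0\le\rho\le1$, and

$$\exp(-\Omega)\Lambda\exp(\Omega)=B+\int_0^1E_\rho\,d\rho-E_1.$$

For an optimal $D$, the matrix $X=\exp(\Omega)D\exp(-\Omega)$ is feasible. It satisfies $\|[\Lambda,X]\|\le8\eta^2/t$ and $\operatorname{tr}EXEX\le h+4\eta^3/t$. By (6.1), this proves one half of (6.3).

For the other half, let $X$ be optimal. Comparing with $I$ in (6.1) gives $\|[\Lambda,X]\|\le2\eta$, and so $\|[B,X]\|\le4\eta$. The block diagonal part $D$ of $X$ therefore satisfies $\|X-D\|\le4\eta/t$, whence

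$$\operatorname{tr}EXEX\ge\operatorname{tr}EDED-8\eta^3/t.$$

The blocks of $D$ are symmetric contractions, so they are convex combinations of symmetric orthogonal matrices. Since $\operatorname{tr}EDED$ is affine in each block, it is at least $h$. This proves (6.3).

Next, let $c=2s^2(\operatorname{tr}\Gamma^2+m)$. For symmetric orthogonal blocks,

$$\operatorname{tr}EDED+c=s^2\|D_1\Gamma+\Gamma D_2\|^2+s^2\|D_2+D_3\|^2+2\operatorname{tr}WD_1WD_3.$$

Taking $D_1=-D_2=D_3$ to be diagonal gives $h+c\le2\omega\le0$. Since $|\operatorname{tr}WD_1WD_3|\le m^2$, at a minimizer both $R=D_1\Gamma+\Gamma D_2$ and $D_2+D_3$ have norm at most $\sigma=2m/s$. Moreover,

$$R_{ij}+R_{ji}=(i+j)(D_1+D_2)_{ij},\qquad R_{ij}-R_{ji}=(j-i)(D_1-D_2)_{ij}.$$

Thus $\|D_1+D_2\|\le\sigma$, and the off-diagonal part of $D_1-D_2$ has norm at most $2\sigma$. If $\Delta$ is the diagonal part of $D_1$, it follows that $\|D_1-\Delta\|\le\frac32\sigma$ and $\|D_3-\Delta\|\le\frac72\sigma$. By (2.4),

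$$h+c\ge2\operatorname{tr}W\Delta W\Delta-10m^2\sigma\ge2\omega-\tfrac12.$$

Together with (6.3), this shows that $\mu^S+\operatorname{tr}\Lambda^2+c$ is within $1$ of $2\omega$, which is a multiple of $4$. So $\mu^S$ determines the maximum cut. □

## 7. Conclusion.

For commuting data, requiring an orthogonal matrix to be symmetric preserves strong duality and replaces the sorting of eigenvalues by a matching problem. Prescribing the trace as well calls for one more redundant matrix constraint. Requiring skew-symmetry leads to perfect matchings, and to a gap that only exponentially large fixed quadratic constraints in $X$ can close. For general $A$, the symmetric problem is exactly solvable when $B$ has two distinct eigenvalues and is NP-hard when $B$ has three.

Several questions remain. Can the gap of $\mathrm{QQP_S}$ be bounded by a constant times the trace norm of $AB-BA$? Does Corollary 4.1 have a determinantal counterpart that extends the determinant inequality of [4] to arbitrary commuting pairs? Finally, our symmetric matrices $X$ have two distinct eigenvalues. We do not know whether the minimization of $\operatorname{tr}AXBX-\operatorname{tr}ABX^2$ remains tractable for commuting data when $X$ has a general prescribed spectrum.

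## REFERENCES

[1] K. M. Anstreicher, *Kronecker product constraints with an application to the two-trust-region subproblem*, SIAM J. Optim., 27 (2017), pp. 368–378.

[2] K. Anstreicher, X. Chen, H. Wolkowicz, and Y. Yuan, *Strong duality for a trust-region type relaxation of the quadratic assignment problem*, Linear Algebra Appl., 301 (1999), pp. 121–136.

[3] K. Anstreicher and H. Wolkowicz, *On Lagrangian relaxation of quadratic matrix constraints*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 41–55.

[4] P. Bloomfield and G. S. Watson, *The inefficiency of least squares*, Biometrika, 62 (1975), pp. 121–128.

[5] C. Davis, *Separation of two linear subspaces*, Acta Sci. Math. (Szeged), 19 (1958), pp. 172–187.

[6] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards Sect. B, 69B (1965), pp. 125–130.

[7] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoret. Comput. Sci., 1 (1976), pp. 237–267.

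[8] N. Ghoussoub and A. Moameni, *A self-dual polar factorization for vector fields*, Comm. Pure Appl. Math., 66 (2013), pp. 905–933.

[9] M. X. Goemans and D. P. Williamson, *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming*, J. Assoc. Comput. Mach., 42 (1995), pp. 1115–1145.

[10] G. Grüss, *Über das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^bf(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^bf(x)\,dx\int_a^bg(x)\,dx$*, Math. Z., 39 (1935), pp. 215–226.

[11] C. G. Khatri and C. R. Rao, *Some extensions of the Kantorovich inequality and statistical applications*, J. Multivariate Anal., 11 (1981), pp. 498–505.

[12] Z. Lai, L.-H. Lim, and K. Ye, *Grassmannian optimization is NP-hard*, arXiv:2406.19377, 2024.

[13] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965), pp. 533–540.

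[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[15] A. Solfanelli, L. Buffoni, A. Cuccoli, and M. Campisi, *Maximal energy extraction via quantum measurement*, J. Stat. Mech. Theory Exp., (2019), 094003.

[16] T. Tang, Y. Khoo, Z. Lai, and L.-H. Lim, *Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time*, preprint, arXiv:2611.37748, 2026.

[17] *A rank-one linear term makes orthogonal trace minimization NP-hard*, preprint, arXiv:2612.06647.

[18] *Nonsymmetric orthogonal trace optimization: Strong NP-hardness and a sharp two-thirds range guarantee*, preprint, arXiv:2612.46844.
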